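# A Tight Time–Norm–Regret Tradeoff for Online Multi-Kernel Learning under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random feature-based online multi-kernel learning (RF-OMKL) predicts with a convex combination of $n$ kernel functions, whose parameters form one vector $\mathbf w$. The conditional analysis of BestOMKL competes with parameters of bounded norm. We determine the computational cost of doing so while keeping the learner's own parameters small. Consider the least-square loss, a comparator with $\|\mathbf w\|^2\le C$, and a learner that must announce parameters of squared norm at most $D\ge C$. For fixed $C$, $D$ and $\epsilon\le1/2$, we give an algorithm that reaches average regret $\epsilon$ in time $n^{\mathcal O(1+C/\sqrt{D\epsilon})}$. We then prove that this exponent is optimal up to a universal constant factor, even on noise-free i.i.d. data. The lower bound assumes the randomized Gap Exponential Time Hypothesis (Gap-ETH) and an input dimension that grows linearly with $n$. Under the same assumptions, learning with the regularizer $\lambda\|\mathbf w\|^2$ has time exponent $\Theta(1/\sqrt\lambda)$ for small $\lambda$.

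**Index Terms**—Multiple kernel learning, online learning, random features, computational lower bounds.

## I. INTRODUCTION

Streaming applications such as sensor monitoring and time-series prediction require a nonlinear function to be learned one sample at a time. Kernel methods suit this task once a good kernel is known. RF-OMKL avoids that choice by combining a dictionary of $n$ kernels, each approximated by random features [2]. The learner maintains a weight $q_i$ and a parameter vector $\mathbf w_i$ for every kernel.

Raker [3] competes with the best single kernel. Hong and Chae [1] asked for sublinear regret against the best combination, and proposed BestOMKL. Their bound assumes that the stacked optimal parameter satisfies $\|\mathbf w_\star\|^2\le C$. It is of order $\sqrt T$ and logarithmic in $n$, apart from an error term whose smallness is left as a condition. If the learner's parameters may be arbitrarily large, the problem becomes convex by concatenating the features (see, e.g., [4]). However, the analysis in [1] also controls the learner's norm, as we explain in Section III, and the experiments there use a regularized loss. It is therefore natural to ask how small regret, norm and running time can be together.

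This question is related to sparse regression, because the norm bound describes a nonconvex $\ell_{2/3}$ ball. Least squares with such a penalty is NP-hard [5]. Hardness is also known for sparse prediction [6], for relaxed sparsity [7], [8], for online prediction from few features [9], and for improving on exhaustive search [10]. Closest to our technique, Manurangsi [11], building on [12], proved $n^{\Omega(k)}$ lower bounds under Gap-ETH for constant-factor approximation of several problems with solutions of size $k$. These results do not give the tradeoff sought here. It requires one constant in the exponent for all relaxation factors, together with the correct order of the residual error.

**Our contributions:** All results concern the least-square loss and learners that announce their parameters before each sample. The lower bounds assume randomized Gap-ETH and an input dimension linear in $n$.

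- With norm budget $D\ge C$, the optimal exponent of $n$ in the time needed for average regret $\epsilon\le 1/2$ is $\Theta(1+C/\sqrt{D\epsilon})$ (Theorems 1 and 2, Corollary 1). Thus a bounded exponent is possible exactly when $D=\Omega(C^2/\epsilon)$.
- With the regularizer $\lambda\|\mathbf w\|^2$, sublinear regret is achievable in time $(nT)^{\mathcal O(1/\sqrt\lambda)}$. For small $\lambda$, even regret $T/4$ needs time $n^{\Omega(1/\sqrt\lambda)}$ (Theorem 3).
- A polynomial-time learner with squared norm $T^a$ and regret $T^b$, up to polylogarithmic factors in $n$ and $T$, must have $a+b\ge1$. This limits every efficient replacement for the weight update of BestOMKL (Corollary 2).

Section II states the problem, and Section III revisits the existing analysis. Section IV gives the algorithm and the matching lower bound. Section V derives their consequences, and Section VI concludes.

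**Notations:** We write $[m]=\{1,\dots,m\}$, $\Delta_n$ for the probability simplex, and $\|\cdot\|$ for the Euclidean norm. The symbol $\tilde{\mathcal O}$ hides powers of $\log(nT)$. Throughout, $n,T\ge2$.

## II. PROBLEM STATEMENT

Fix an even number $s$ of features per kernel. Kernel $i$ has $s/2$ random frequencies. Its feature vector $\mathbf z_i(\mathbf x)\in\mathbb R^s$ lists the sines and cosines of their inner products with $\mathbf x\in\mathbb R^d$, scaled to unit norm. Labels satisfy $|y_t|\le1$. For $\mathbf q\in\Delta_n$ and $\mathbf w=(\mathbf w_1,\dots,\mathbf w_n)$, let

$$\mathcal L_t(\mathbf q,\mathbf w)=\Big(\sum_{i=1}^n q_i\mathbf w_i^\top\mathbf z_i(\mathbf x_t)-y_t\Big)^2.\tag{1}$$

At time $t$, a possibly randomized learner announces $(\hat{\mathbf q}_t,\hat{\mathbf w}_t)$. It then receives the feature vectors and the label. The data do not depend on its random choices. Its regret is

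$$\mathrm{regret}_T=\sum_{t=1}^T\mathcal L_t(\hat{\mathbf q}_t,\hat{\mathbf w}_t)-\min_{\mathbf q\in\Delta_n,\ \|\mathbf w\|^2\le C}\ \sum_{t=1}^T\mathcal L_t(\mathbf q,\mathbf w).\tag{2}$$

A stream is *noise-free* if some fixed $(\mathbf q_\star,\mathbf w_\star)$ with $\|\mathbf w_\star\|^2\le C$ has zero loss on every sample. Running time is the total number of bit operations over all rounds. Real inputs are supplied to any requested precision.

The lower bounds use the following two assumptions. The upper bounds use neither.

**Assumption 1** (randomized Gap-ETH [13], [14]). There are constants $\delta,\gamma\in(0,1)$ and $d_0$ with the following property. Consider 3-CNF formulas on $m$ variables, each occurring in between $1$ and $d_0$ clauses. No randomized $\mathcal O(2^{\delta m})$-time algorithm distinguishes, with error at most $1/3$, satisfiable formulas from formulas in which every assignment violates at least a $\gamma$ fraction of the clauses.

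The bound on occurrences is without loss of generality; see [11].

**Assumption 2.** The frequencies are drawn independently from densities, as they are for Gaussian kernels, and the input space is $\mathbb R^d$ with $d\ge ns/2$.

The frequencies are then almost surely linearly independent. Hence, for any $\phi_1,\dots,\phi_n$, some input has inner product $\phi_i$ with every frequency of kernel $i$. For this input,

$$\mathbf z_i(\mathbf x)=\mathbf e\sin\phi_i+\mathbf e'\cos\phi_i,\qquad i\in[n],\tag{3}$$

where $\mathbf e,\mathbf e'$ are fixed orthonormal vectors.

## III. LIMITATION OF THE EXISTING ANALYSIS

BestOMKL starts from $\hat{\mathbf w}_1=\mathbf 0$ and uses the group online gradient descent (group-OGD) step $\hat{\mathbf w}_{t+1}=\hat{\mathbf w}_t-\nabla_t/\sqrt T$, where $\nabla_t=\nabla_{\mathbf w}\mathcal L_t(\hat{\mathbf q}_t,\hat{\mathbf w}_t)$. Let $\nabla_t^\star=\nabla_{\mathbf w}\mathcal L_t(\mathbf q_\star,\hat{\mathbf w}_t)$, and define

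$$\zeta_t=(\nabla_t^\star-\nabla_t)^\top(\hat{\mathbf w}_t-\mathbf w_\star),\qquad Z_T=\max_{0\le t\le T}\sum_{\tau\le t}\zeta_\tau .$$

The condition in [1, Eq. (33)] is $\sum_{t\le T}\zeta_t\le\mathcal O(\sqrt T)$.

On a noise-free stream, convexity gives $(\nabla_t^\star)^\top(\hat{\mathbf w}_t-\mathbf w_\star)\ge0$. Also, $\|\nabla_t\|^2\le4\mathcal L_t(\hat{\mathbf q}_t,\hat{\mathbf w}_t)$. Expanding the square and summing yields

$$\|\hat{\mathbf w}_t-\mathbf w_\star\|^2\le C+\frac{4\,\mathrm{regret}_T}{T}+\frac{2Z_T}{\sqrt T},\tag{4}$$

whatever rule produces $\hat{\mathbf q}_t$. So if the condition holds for every partial sum, the analysis gives a bounded norm as well as $\mathcal O(\sqrt T)$ regret.

The following standard variational identity (cf. [15]) shows why that is a strong conclusion.

**Lemma 1:** For any $\boldsymbol\theta_1,\dots,\boldsymbol\theta_n\in\mathbb R^s$,

$$\min\big\{\|\mathbf w\|^2:\ \mathbf q\in\Delta_n,\ q_i\mathbf w_i=\boldsymbol\theta_i\ \forall i\big\}=\Big(\sum_i\|\boldsymbol\theta_i\|^{2/3}\Big)^3 .$$

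*Proof:* Hölder's inequality gives $\sum_i(q_i\|\mathbf w_i\|)^{2/3}\le\|\mathbf w\|^{2/3}$. Equality holds for $q_i\propto\|\boldsymbol\theta_i\|^{2/3}$ and $\mathbf w_i=\boldsymbol\theta_i/q_i$, with $\mathbf w_i=\mathbf 0$ when $\boldsymbol\theta_i=\mathbf 0$. If every $\boldsymbol\theta_i$ vanishes, any $\mathbf q$ works. ∎

A norm budget therefore confines the learner to a nonconvex set that favors few kernels. We now determine the cost of staying in that set.

## IV. MAIN RESULTS

### A. The Proposed Algorithm

The algorithm guesses the $k$ largest kernels of the comparator and treats the others by a convex relaxation. It then sparsifies the relaxed part by Maurey's sampling argument [16]. Directions and magnitudes are learned separately, in the spirit of [17].

Let $V=2C^2/(k^2D)$. A *profile* is a pair $(\boldsymbol\rho,B)$, where $\boldsymbol\rho\in\mathbb R_+^n$ has at most $k$ nonzero entries and $B\ge0$. With $K=\lceil B^2/V\rceil$, it must satisfy

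$$\sum_i\rho_i+B\le\sqrt C,\qquad \sum_i\rho_i^{2/3}+K^{1/3}B^{2/3}\le D^{1/3}.\tag{5}$$

Let $\mathcal E$ be the set of profiles whose entries are multiples of $\sqrt{C/T}/(k+1)$. Then $|\mathcal E|\le n^k((k+1)\sqrt T+1)^{k+1}$.

**Algorithm 1**

1. **Initialization:** Each profile in $\mathcal E$ has its own vectors $\mathbf u_1=\dots=\mathbf u_n=\mathbf 0$ and its own uniform $\mathbf p\in\Delta_n$.
2. **Iteration:** For $t=1,\dots,T$:
   - Draw a profile using Hedge over $\mathcal E$.
   - Let $\tilde{\mathbf p}$ be the empirical distribution of $K$ independent draws from its $\mathbf p$. If $B=0$, take $\tilde{\mathbf p}=\mathbf p$.
   - Announce the representation in Lemma 1 of $\boldsymbol\theta_i=(\rho_i+B\tilde p_i)\mathbf u_i$.
   - Receive the sample. Each profile computes $\bar y_t=\sum_i(\rho_i+Bp_i)\mathbf u_i^\top\mathbf z_i(\mathbf x_t)$ and is charged $(\bar y_t-y_t)^2$. Let $g_t=2(\bar y_t-y_t)$.
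   - Each profile updates $\mathbf p$ by Hedge with losses $g_t\mathbf u_i^\top\mathbf z_i(\mathbf x_t)$. It then updates each $\mathbf u_i$ by projected OGD on the unit ball with gradient $g_t\mathbf z_i(\mathbf x_t)$.

We use the standard step sizes and guarantees [18]. Hedge over $N$ experts with losses in $[-G,G]$ has regret $\mathcal O(G\sqrt{T\log N})$. Projected OGD on the unit ball, with gradient norms at most $G$, has regret $\mathcal O(G\sqrt T)$.

One round takes $\mathcal O(ns|\mathcal E|+k^2D/C)$ arithmetic operations. For fixed $C$ and $D$, numbers with $\mathrm{poly}(T,\log n)$ bits suffice, since the updates are Lipschitz in the state. In that implementation, (5) is tested with a small tolerance and the output is rescaled to meet the budget.

### B. Regret Analysis

**Theorem 1:** Let $D\ge C>0$ and $k\in[n]$. On every stream, Algorithm 1 satisfies $\|\hat{\mathbf w}_t\|^2\le D$ for all $t$, and

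$$\mathbb E[\mathrm{regret}_T]\le\frac{2C^2}{k^2D}\,T+\mathcal O\Big((1+C)\sqrt{kT\log(nT)}\Big).$$

*Proof:* The vector $\tilde{\mathbf p}$ has at most $K$ nonzero entries when $B>0$, so $\sum_i(B\tilde p_i)^{2/3}\le K^{1/3}B^{2/3}$. The norm bound follows from the subadditivity of $a\mapsto a^{2/3}$, (5) and Lemma 1.

Write the comparator as $q_i\mathbf w_i=a_i\mathbf u_i^\star$, with $a_i\ge0$ and $\|\mathbf u_i^\star\|=1$. By Lemma 1, $\sum_ia_i^{2/3}\le C^{1/3}$. Let $\boldsymbol\rho$ keep the $k$ largest $a_i$. Over the remaining indices, put $B=\sum a_i$ and $P=\sum a_i^{2/3}$. Each remaining index has $a_i^{2/3}\le C^{1/3}/k$. Therefore

$$B^2\le P^3,\qquad B^4\le\frac{C^{2/3}P^4}{k^2}\le\frac{CP^3}{k^2}.$$

Since $\lceil x\rceil\le\max\{1,2x\}$, we obtain

$$KB^2\le\max\{B^2,\,2B^4/V\}\le(D/C)P^3 .$$

Together with $\sum_ia_i\le\sqrt C$, this proves (5). Also, $a_i=\rho_i+Bp_i^\star$ for some $\mathbf p^\star\in\Delta_n$.

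Round $\boldsymbol\rho$ and $B$ down to the grid. This preserves (5) and changes each prediction by at most $\sqrt{C/T}$. The cumulative loss changes by at most $G\sqrt{CT}$, where $G=2(1+\sqrt C)$ also bounds $|g_t|$.

By convexity, the regret of this profile against the rounded comparator is at most

$$B\sum_{t,i}(p_{t,i}-p_i^\star)\,g_t\mathbf u_{t,i}^\top\mathbf z_i(\mathbf x_t)+\sum_i(\rho_i+Bp_i^\star)\sum_t g_t(\mathbf u_{t,i}-\mathbf u_i^\star)^\top\mathbf z_i(\mathbf x_t).$$

The Hedge and OGD guarantees bound this by $\mathcal O(G\sqrt{CT\log n})$. Hedge over $\mathcal E$ adds $\mathcal O((1+C)\sqrt{T\log|\mathcal E|})$. Finally, given the chosen profile, the announced prediction has mean $\bar y_t$ and variance at most $V$. Sampling therefore adds at most $VT$. ∎

### C. The Matching Lower Bound

**Theorem 2:** Under Assumptions 1 and 2, there are constants $c\in(0,1)$ and $k_0$ such that the following holds for every fixed even $k\ge k_0$. Let $C,D,\epsilon$ be positive rationals and $T$ an integer, all computable from $n$ in time $\mathcal O(n)$. Suppose that, for large $n$,

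$$\epsilon\le\frac12,\qquad C\le D\le Cn^{c/k^2},\qquad D\epsilon\le\frac{cC^2}{k^2}.\tag{6}$$

Then no learner with running time $\mathcal O(n^{ck})$ guarantees, for all large $n$ and all noise-free i.i.d. streams,

$$\mathbb E[\mathrm{regret}_T]\le\epsilon T\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\mathbb E\|\hat{\mathbf w}_t\|^2\le D.\tag{7}$$

The same holds if the learner computes $T$ from $n$ within its own running time.

*Proof:* Call a matrix $\mathbf A$ with $n$ columns a *$k$-system* if it has the following form. Its columns are divided into $k$ groups. Its rows are divided into classes indexed by the pairs $\{i,j\}\subseteq[k]$. For each $j\ne i$, a column of group $i$ has exactly one nonzero entry in class $\{i,j\}$, equal to $\mathrm{sgn}(j-i)$. It has no other nonzero entries, and zero rows are omitted.

The proof rests on two lemmas.

**Lemma 2:** Under Assumption 1, there are constants $\nu,c_0\in(0,1)$ such that, for every sufficiently large fixed $k$, no randomized $\mathcal O(n^{c_0k})$-time algorithm distinguishes the following $k$-systems with error at most $1/3$:

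- YES: some $k$ columns sum to zero.
- NO: $\|\mathbf A\boldsymbol\theta\|_1\ge2\nu(k-1)\|\boldsymbol\theta\|_1$ for every $\boldsymbol\theta\in\mathbb R^n$ with at most $n^{c_0/k^2}$ nonzero entries.

*Proof:* See Appendices A and B. ∎

Put $B=\sqrt{C/k}$ and $\beta=\sqrt{2\epsilon}$. To parameters $(\mathbf q,\mathbf w)$ associate the scalars $\theta_j=q_j\mathbf w_j^\top\mathbf e$ and the quantity

$$R(\boldsymbol\theta)=\beta^2\Big(1-\frac1B\sum_j\theta_j\Big)^2+\frac{\|\mathbf A\boldsymbol\theta\|^2}{4(k-1)}.\tag{8}$$

**Lemma 3:** Let $c$ be sufficiently small in terms of $\nu$ and $c_0$, let (6) hold, and let $n$ be large. If $\mathbf A$ is a NO system and $\|\mathbf w\|^2\le6D$, then $R(\boldsymbol\theta)\ge49\epsilon/32$.

*Proof:* See Appendix C. ∎

Given $\mathbf A$, we generate independent samples as follows. Draw a uniform perfect matching of $[k]$. Let $\boldsymbol\omega$ have independent uniform signs on the rows of the matched classes, and zeros elsewhere. Then $\boldsymbol\xi=\mathbf A^\top\boldsymbol\omega$ lies in $\{\pm1\}^n$ and has mean zero. Each pair is matched with probability $1/(k-1)$, so

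$$\mathbb E(\boldsymbol\theta^\top\boldsymbol\xi)^2=\|\mathbf A\boldsymbol\theta\|^2/(k-1).$$

With one more independent uniform sign $\sigma$, set

$$h_j=\frac\beta B+\frac{\xi_j}2,\qquad \mathbf z_j=h_j\mathbf e+\sigma\sqrt{1-h_j^2}\,\mathbf e',\qquad y=\beta .$$

By (6), $\beta\le1$ and $\beta^2/B^2\le2c/k\le1/4$. Hence this is a legitimate sample by (3). Averaging over $\sigma$ shows that the expected loss of any $(\mathbf q,\mathbf w)$ is at least $\mathbb E(\sum_j\theta_jh_j-\beta)^2=R(\boldsymbol\theta)$.

Suppose that a learner as in the theorem exists. Run it on these samples, stopping at its time limit, and examine its parameters at a uniformly random round.

In the YES case, put $q_j=1/k$ and $\mathbf w_j=B\mathbf e$ on the $k$ cancelling columns, and zero elsewhere. This comparator has squared norm $C$ and always predicts $\beta$, so the stream is noise-free. The learner's parameters are independent of the current sample, so (7) gives $\mathbb ER\le\epsilon$ and $\mathbb E\|\hat{\mathbf w}\|^2\le D$. By Markov's inequality, the event

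$$R\le3\epsilon/2\quad\text{and}\quad\|\hat{\mathbf w}\|^2\le6D$$

has probability at least $1-2/3-1/6=1/6$.

In the NO case, Lemma 3 excludes this event. The gap between $3/2$ and $49/32$ allows it to be tested in finite precision. Seven repetitions thus distinguish the two cases in time $n^{\mathcal O(ck)+\mathcal O(1)}$. For small $c$ and large $k_0$, this contradicts Lemma 2. ∎

For fixed rationals $D\ge C>0$ and $\epsilon\in(0,1/2]$, define $\alpha(C,D,\epsilon)$ as the infimum of all $\alpha\ge1$ with the following property. Some learner, for all large $n$, chooses a horizon $T$, runs in time $\mathcal O(n^\alpha)$, and satisfies (7) on every stream.

**Corollary 1:** Under Assumptions 1 and 2,

$$\alpha(C,D,\epsilon)=\Theta\Big(1+\frac{C}{\sqrt{D\epsilon}}\Big),$$

with constants independent of $C$, $D$ and $\epsilon$.

*Proof:* Let $\kappa=C/\sqrt{D\epsilon}$. Apply Theorem 1 with $k=\lceil2\kappa\rceil$ and $T$ a sufficiently large multiple of $\log n$. This gives $\alpha\le2\kappa+2$. For large $\kappa$, apply Theorem 2 with the largest even $k\le\sqrt c\,\kappa$. For bounded $\kappa$, use $\alpha\ge1$. ∎

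## V. IMPLICATIONS

### A. The Regularized Loss

For a fixed rational $\lambda\in(0,1]$, let $\mathrm{regret}_T^\lambda$ be the regret for the losses $\mathcal L_t(\mathbf q,\mathbf w)+\lambda\|\mathbf w\|^2$. Neither the learner nor the comparator has a norm constraint. This biconvex loss is our reading of the regularized loss in [1, Sec. V], where the regularizer is not written out.

**Theorem 3:**

(i) Some learner has $\mathbb E[\mathrm{regret}^\lambda_T]=\mathcal O(\lambda^{-5/4}\sqrt{T\log(nT)})$ on every stream and runs in time $(nT)^{\mathcal O(1/\sqrt\lambda)}$.

(ii) Under Assumptions 1 and 2, there is $c'>0$ such that the following holds for all sufficiently small $\lambda$. No learner with running time $\mathcal O(n^{c'/\sqrt\lambda})$ guarantees $\mathbb E[\mathrm{regret}^\lambda_T]\le T/4$ for all large $n$, even if it chooses $T$.

*Proof:* (i) We first show that an optimal comparator uses at most $\sqrt{6/\lambda}$ kernels. By Lemma 1, its vectors $\boldsymbol\theta_i=q_i\mathbf w_i$ minimize the average squared error plus $\lambda P^3$, where $P=\sum_i\|\boldsymbol\theta_i\|^{2/3}$. Comparison with zero gives $\lambda P^3\le1$.

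Suppose that $N\ge2$ of these vectors are nonzero. Let $q_i$ and $q_j$ be the two smallest nonzero weights among $q_l=\|\boldsymbol\theta_l\|^{2/3}/P$. Their sum $S$ is at most $2/N$. Multiply $\boldsymbol\theta_i$ by $1+h/q_i$ and $\boldsymbol\theta_j$ by $1-h/q_j$. At $h=0$ we have $P'=0$ and

$$(P^3)''=-\frac23P^3\Big(\frac1{q_i}+\frac1{q_j}\Big)\le-\frac{8P^3}{3S}.$$

The average squared error has second derivative at most $2P^3(\sqrt{q_i}+\sqrt{q_j})^2\le4P^3S$. Optimality forces $S^2\ge2\lambda/3$, and hence $N\le\sqrt{6/\lambda}$.

Now run Algorithm 1 with $C=D=1/\lambda$ and $k=\min\{n,\lfloor\sqrt{6/\lambda}\rfloor\}$, keeping only the profiles with $B=0$. Add $\lambda(\sum_i\rho_i^{2/3})^3\le1$ to the charge of each profile. This term bounds the penalty actually paid, and rounding down can only decrease it. No sparsification is needed, so the proof of Theorem 1 applies without the term $VT$.

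(ii) Let $C=1/(4\lambda)$. On a noise-free stream, the optimal average regularized loss is at most $1/4$. That of the learner would be at most $1/2$ in expectation. Then (7) holds with $\epsilon=1/2$ and $D=2C$. Apply Theorem 2 with the largest even $k\le\sqrt{cC}$. ∎

### B. Replacing the Weight Update of BestOMKL

Call a learner *efficient* if its running time is polynomial in $n$ and $T$.

**Corollary 2:** Let $C=1$, let Assumptions 1 and 2 hold, and consider guarantees valid for all $n$, $T$ and noise-free i.i.d. streams.

(i) If an efficient learner has $\max_t\mathbb E\|\hat{\mathbf w}_t\|^2=\tilde{\mathcal O}(T^a)$ and $\mathbb E[\mathrm{regret}_T]=\tilde{\mathcal O}(T^b)$ with $a,b\ge0$, then $a+b\ge1$. Every rational pair with $a+b=1$ and $1/2\le b\le1$ is attained.

(ii) Combine the group-OGD step of Section III with any weight rule such that the resulting learner is efficient. Then $\mathbb E[\mathrm{regret}_T]$ and $\mathbb E Z_T$ cannot both be $\tilde{\mathcal O}(T^b)$ with $b<3/4$.

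*Proof:* (i) Suppose that $a+b<1$. Fix a large even $k$ and let $T=\lceil n^{c/k^2}\rceil$, taking $c$ rational. Increase $a$ and $b$ slightly to rationals, which absorbs the logarithms. Then $D=\lceil T^a\rceil$ and $\epsilon=\lceil T^b\rceil/T$ satisfy (6), because $D\epsilon\to0$. The running time is $\mathcal O(n^{ck})$ if $k$ is large enough, which contradicts Theorem 2. For attainability, use Theorem 1 with $k=1$ and $D=\lceil T^a\rceil$.

(ii) We may assume $b\ge1/2$. By (4), part (i) applies with $a=b-1/2$. ∎

This does not contradict the conditional theorem of [1]. It concerns bounds that are polylogarithmic in $n$, like the explicit terms of that theorem.

## VI. CONCLUSIONS

Under Gap-ETH and for high-dimensional inputs, we determined the time exponent of norm-bounded RF-OMKL with the least-square loss, up to a constant factor. The exponent is $\Theta(1+C/\sqrt{D\epsilon})$, and it becomes $\Theta(1/\sqrt\lambda)$ under regularization. The lower bounds are asymptotic in $n$ and make no numerical prediction for small dictionaries. The leading constant, and the case of a fixed input dimension, remain open.

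## APPENDIX A
## DENSE CODES WITH EXPANDING RESTRICTIONS

We first construct the codes needed for Lemma 2. Codes with few collisions have been used before to create gaps; see [19] and the references there. Here we need rate close to one, and expansion for exponentially large sets.

Set $\nu=\gamma/100$. Choose an integer $u$ so large that $r=u^2+2$ and $\mu=r^{-3}$ satisfy

$$r\ge\max\{d_0,40/\delta\},\qquad 2^{-\nu u/8}+(1-\nu/4)^{u^2}\le\mu/2.\tag{9}$$

In particular, $2^{-u}\le\mu$. None of these constants depends on $k$.

Fix $k\ge r$, and let $\mathbb F$ be the field with $2^b$ elements, where $b\to\infty$. For a nonempty $I\subseteq[k]$, let $\mathcal B_I$ be the family of $r$-subsets of $[k]$ that contain $I$, and put $N_I=|\mathcal B_I|$. An *$I$-word* is an element $x\in\mathbb F^{\mathcal B_I}$. For $l\in[k]$, write $x^l$ for its restriction to $\mathcal B_{I\cup\{l\}}$. For a set of words, write $\mathcal S^l=\{x^l:x\in\mathcal S\}$. Finally, let

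$$K_0=\big\lfloor2^{\mu bN_{\{1,2\}}/(4k)}\big\rfloor .$$

**Lemma 4:** Let $|I|\in\{1,2\}$. In randomized time $2^{\mathcal O(bN_I)}$, with probability $1-o(1)$, one can construct a set $\mathcal C_I$ of at least $2^{(1-3\mu)bN_I}$ $I$-words such that, for uniform $l\in[k]$,

$$\mathbb E_l|\mathcal S^l|\ge(1-\nu)|\mathcal S|\quad\text{for all }\mathcal S\subseteq\mathcal C_I\text{ with }|\mathcal S|\le K_0.\tag{10}$$

*Proof:* Write $N=N_I$. Let $\mathcal R$ be a Reed–Solomon code over $\mathbb F$ of length $N$ and dimension $N-\lfloor\mu N\rfloor$. Distinct words of $\mathcal R$ differ in more than $\mu N$ positions. Form $\mathcal C_I$ by keeping each word independently with probability $2^{-\lceil\mu bN\rceil}$. The size bound holds with probability $1-o(1)$ by Chebyshev's inequality.

For $x\in\mathcal S\subseteq\mathcal R$, let $\mathrm{col}(x,\mathcal S)$ be the fraction of indices $l$ for which another word of $\mathcal S$ has restriction $x^l$. Call a nonempty $\mathcal S$ a *core* if $\mathrm{col}(x,\mathcal S)>\nu$ for all $x\in\mathcal S$. A nonempty set that is not a core has a word whose removal lowers $\mathbb E_l|\mathcal S^l|$ by at least $1-\nu$. By induction, it suffices to show that $\mathcal C_I$ contains no core of size at most $K_0$.

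Draw $l_1,\dots,l_{u^2}$ independently and uniformly from $[k]$. Let $Q$ be a uniform $r$-set containing $I$ and these indices. By symmetry, $Q$ is uniform on $\mathcal B_I$. For a fixed $\mathcal S\subseteq\mathcal R$, let $G_\tau$ be the graph on $\mathcal S$ that joins two words if their restrictions agree for one of $l_1,\dots,l_\tau$. Words that are connected in $G_{u^2}$ agree at position $Q$.

**Step 1: A nonempty $\mathcal S\subseteq\mathcal R$ of size at most $M_0=2^{\nu u/8}$ contains a word with $\mathrm{col}(x,\mathcal S)\le\nu/2$.**

Fix distinct $x,x'\in\mathcal S$, and let $p$ be the probability that they are disconnected in $G_u$. The indices form $u$ independent runs of length $u$. If the edges of any one run connect $x$ to $x'$, then $x_Q=x'_Q$. Hence $\mu<\Pr[x_Q\ne x'_Q]\le p^u$, and so $p\ge1/2$.

For each $l$, choose a permutation $\psi_l$ of $\mathcal S$ whose cycles are the sets of words with a common $l$-restriction. Let $\bar c$ be the average of $\mathrm{col}(x,\mathcal S)$ over $x$. For $\tau\le u$, the index $l_\tau$ is independent of $G_{\tau-1}$. Therefore, in expectation, at least $\bar c|\mathcal S|/2$ of the pairs $(x,\psi_{l_\tau}(x))$ are disconnected in $G_{\tau-1}$.

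Each such pair is joined in $G_\tau$, so the component of one of its two words at least doubles in size. A word lies in at most two pairs. Thus the expected number of words whose component at least doubles at step $\tau$ is at least $\bar c|\mathcal S|/4$. This can happen to a word at most $\log_2|\mathcal S|$ times. Summing over $\tau\le u$ gives $\bar cu/4\le\log_2M_0$, that is, $\bar c\le\nu/2$.

**Step 2: A core has few components.**

Let $\mathcal S$ be a core of size $M$, and let $X_\tau$ be the number of components of $G_\tau$. At most $M/M_0$ components have more than $M_0$ words. By Step 1, any other component $\mathcal S'$ contains a word $x$ with $\mathrm{col}(x,\mathcal S')\le\nu/2$, whereas $\mathrm{col}(x,\mathcal S)>\nu$. The next index therefore joins $\mathcal S'$ to another component with probability at least $\nu/2$.

The number of components falls by at least half the number of components that are joined. Hence

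$$\mathbb E[X_{\tau+1}\mid G_\tau]\le X_\tau-\frac\nu4\Big(X_\tau-\frac M{M_0}\Big).$$

Iterating and using (9),

$$\mathbb EX_{u^2}\le M\big(M_0^{-1}+(1-\nu/4)^{u^2}\big)\le\mu M/2.\tag{11}$$

**Step 3: With high probability, no core of size at most $K_0$ survives.**

The *type* of an ordered core of size $M$ records, for each $l$, which of its words have equal $l$-restrictions. There are at most $M^{kM}$ types.

Fix a type. For $Q\in\mathcal B_I$, let $X(Q)$ be the number of components obtained from the edges of all $l\in Q$. This number depends only on the type. In the random experiment above, $X(Q)\le X_{u^2}$, so (11) gives $\sum_QX(Q)\le\mu MN/2$. A core of this type is determined by one field element for each position and each component. There are therefore at most $2^{\mu bNM/2}$ such cores.

Each survives with probability at most $2^{-\mu bNM}$. For $M\le K_0$ we have $M^k\le2^{\mu bN/4}$. The probability that any such core survives is thus at most $\sum_{M\ge1}2^{-\mu bNM/4}=o(1)$. ∎

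## APPENDIX B
## PROOF OF LEMMA 2

As in [11], [12], we split a formula into overlapping local assignments and compare them on their overlaps. The added ingredient is that these assignments must belong to random translates of the codes in Lemma 4.

**Construction.** Take a formula as in Assumption 1. Assign each clause independently to a uniform group in $[k]$. For each variable, take the groups of its clauses and extend them uniformly to an $r$-set. The resulting set is uniform, and it is independent of the set of any variable that shares no clause with this one.

Let $b=\lceil2m/\binom kr\rceil$. By Chebyshev's inequality, with probability $1-o(1)$, each group has at most a $2/k$ fraction of the clauses and each $r$-set has at most $b$ variables. Add dummy variables so that each $r$-set has exactly $b$. An assignment now gives one element of $\mathbb F$ to each $r$-set. An $\{i\}$-word determines all variables in the clauses of group $i$. For large $m$ we have $b\binom kr\le3m$, and hence

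$$bN_{\{i\}}\le\frac{3mr}k,\qquad\sum_{1\le|I|\le2}bN_I\le3mr^2.\tag{12}$$

Construct the codes of Lemma 4 once. In each *trial*, translate every $\mathcal C_I$ by an independent uniform $I$-word. Translation preserves (10), and we keep the name $\mathcal C_I$ for the translate.

The columns of group $i$ are all the $\{i\}$-words, so $n=k2^{bN_{\{1\}}}$. A column $x$ of group $i$ is *valid* if it satisfies the clauses of that group, belongs to $\mathcal C_{\{i\}}$, and has $x^j\in\mathcal C_{\{i,j\}}$ for all $j$. The entry of a valid column in class $\{i,j\}$ is placed in the row named $x^j$. An invalid column uses $k-1$ rows that no other column uses.

**Completeness.** Fix a satisfying assignment. By (12), all its restrictions belong to the translated codes with probability at least $2^{-9\mu mr^2}=2^{-9m/r}$. In that event, its $k$ columns are valid and sum to zero.

**Soundness.** Suppose that every assignment violates at least a $\gamma$ fraction of the clauses. Let $\Gamma(\mathcal S)$ be the set of rows used by a set $\mathcal S$ of columns. We claim that, in every trial,

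$$|\Gamma(\mathcal S)|\ge\Big(\frac12+\nu\Big)(k-1)|\mathcal S|\qquad\text{whenever }|\mathcal S|\le K_0.\tag{13}$$

Suppose that $\mathcal S$ violates (13). Removing invalid columns preserves the violation, so assume that all its columns are valid. Let $\mathcal S_i$ be its part in group $i$, and let $\ell=|\mathcal S|/k$. Put $\mathcal U_{ij}=\mathcal S_i^j\cup\mathcal S_j^i\subseteq\mathcal C_{\{i,j\}}$, so that $\mathcal U_{ii}=\mathcal S_i$ and $|\mathcal U_{ij}|\le K_0$. For independent uniform $i,j,l\in[k]$, the violation and (10) give

$$\mathbb E|\mathcal U_{ij}|=\frac{2|\Gamma(\mathcal S)|+|\mathcal S|}{k^2}\le(1+2\nu)\ell,\qquad\mathbb E|\mathcal S_i^j|\ge(1-\nu)\ell.\tag{14}$$

For each word of $\mathcal S_l^i\cap\mathcal S_i^l$, match one of its preimages in $\mathcal S_l$ to one in $\mathcal S_i$. This defines a partial injection $\varphi_{li}:\mathcal S_l\to\mathcal S_i$ with $\varphi_{li}(x)^l=x^i$. By (14) and inclusion–exclusion, its domain has expected size at least $(1-4\nu)\ell$.

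Say that $x\in\mathcal S_l$ *fails* at $(i,j)$ if $\varphi_{li}(x)$ or $\varphi_{lj}(x)$ is undefined, or if $\varphi_{li}(x)^j\ne\varphi_{lj}(x)^i$. The expected number of failures of the first kind is at most $8\nu\ell$.

In a failure of the second kind, the two distinct words lie in $\mathcal U_{ij}$ and have the same $l$-restriction, namely $(x^i)^j$. Let $\mathcal W$ be the set of words in $\mathcal U_{ij}$ that share their $l$-restriction with another. Then $|\mathcal W|\le2(|\mathcal U_{ij}|-|\mathcal U_{ij}^l|)$. The set $\mathcal U_{ij}$ does not depend on $l$, so (10) and (14) give

$$\mathbb E|\mathcal W|\le2\nu(1+2\nu)\ell\le3\nu\ell .$$

At most $|\mathcal W|+|\mathcal S_i|-|\mathcal S_i^j|$ words of $\mathcal S_i$ restrict into $\mathcal W$. Since $\varphi_{li}$ is injective, the expected number of failures of the second kind is at most $4\nu\ell$.

By averaging, there are $l$ and $x\in\mathcal S_l$ such that $x$ fails at no more than a $12\nu$ fraction of the pairs. Write $x_i=\varphi_{li}(x)$. Call $i$ *good* if $x$ fails at $(i,j)$ for at most a quarter of the indices $j$. All but a $48\nu$ fraction of the indices are good, and $x_i$ is defined for each good $i$.

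Let $i\ne j$ be good. For at least half of the indices $h$, neither $(i,h)$ nor $(j,h)$ is a failure, and then

$$(x_i^j)^h=(x_h^i)^j=(x_j^i)^h .$$

If $x_i^j\ne x_j^i$, the set of these two words has on average at most $3/2<2(1-\nu)$ restrictions, contrary to (10). So the good words agree on all their overlaps and extend to a single assignment. That assignment satisfies the clauses of every good group. It violates at most a $96\nu<\gamma$ fraction of all clauses, a contradiction. This proves (13).

We pass to the $\ell_1$ norm by the usual expander argument [20]. Let $\boldsymbol\theta$ have at most $K_0$ nonzero entries. In each row, the absolute value of $\mathbf A\boldsymbol\theta$ is at least twice the largest participating $|\theta_j|$, minus the sum of all participating $|\theta_j|$. Summing over the rows and using (13),

$$\|\mathbf A\boldsymbol\theta\|_1\ge2\int_0^\infty\big|\Gamma(\{j:|\theta_j|>a\})\big|\,da-(k-1)\|\boldsymbol\theta\|_1\ge2\nu(k-1)\|\boldsymbol\theta\|_1 .$$

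Set $c_0=\min\{\mu/8,\delta/(12r)\}$. Since $N_{\{1,2\}}\ge N_{\{1\}}/k$, we have $K_0\ge\lfloor(n/k)^{\mu/(4k^2)}\rfloor\ge n^{c_0/k^2}$ for large $m$. Every trial therefore produces a NO system.

**Running time.** Suppose that a distinguisher runs in time $\mathcal O(n^{c_0k})$. By (12), this is $\mathcal O(2^{\delta m/4})$. For large $k$, the same bound covers the $n^{\mathcal O(1)}$ construction time.

Perform $\lceil2^{10m/r}\rceil=\mathcal O(2^{\delta m/4})$ trials. In each, take the majority of $\mathcal O(m)$ runs of the distinguisher, and accept if any trial answers YES. A satisfiable formula produces a YES system in some trial with probability $1-o(1)$. In the other case all trials are NO systems, and all are rejected with probability $1-o(1)$. The total time is $\mathcal O(m2^{\delta m/2})$, which contradicts Assumption 1. ∎

## APPENDIX C
## PROOF OF LEMMA 3

If $\sum_j\theta_j\le B/8$, the first term of (8) is at least $2\epsilon(7/8)^2=49\epsilon/32$. So assume that $\|\boldsymbol\theta\|_1>B/8$.

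Let $K=\lceil6(24/\nu)^2D/B^2\rceil$ and $c_1=7(24/\nu)^2$. Since $D/B^2=kD/C\ge1$, condition (6) gives

$$K\le c_1D/B^2\le c_1kn^{c/k^2}\le n^{c_0/k^2}$$

for $c<c_0$ and large $n$.

Write $\boldsymbol\theta=\boldsymbol\theta'+\boldsymbol\theta''$, where $\boldsymbol\theta'$ keeps the $K$ entries of largest magnitude. Lemma 1 gives $\sum_j|\theta_j|^{2/3}\le(6D)^{1/3}$. Every entry of $\boldsymbol\theta''$ thus satisfies $|\theta''_j|^{2/3}\le(6D)^{1/3}/K$, and

$$\|\boldsymbol\theta''\|_1\le\sqrt{6D/K}\le\nu B/24 .$$

The columns in the support of $\boldsymbol\theta'$ use at most $(k-1)K$ rows. On those rows, the $\ell_1$ norm of $\mathbf A\boldsymbol\theta$ is at least

$$(k-1)\big(2\nu\|\boldsymbol\theta'\|_1-\|\boldsymbol\theta''\|_1\big)\ge(k-1)\nu B\Big(\frac14-\frac{1+2\nu}{24}\Big)\ge\frac{(k-1)\nu B}8 .$$

By the Cauchy–Schwarz inequality,

$$R(\boldsymbol\theta)\ge\frac{\nu^2B^2}{256K}\ge\frac{\nu^2}{256c_1}\cdot\frac{C^2}{k^2D}.$$

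By (6), this is at least $2\epsilon$ when $c\le\nu^2/(512c_1)$. ∎
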